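# DOWNLINK BEAMFORMING DUALITY WITH PER-ANTENNA AVERAGE AND PEAK POWER CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Yu and Lan showed that the least per-antenna average power with which an $N$-antenna base-station can meet the SINR targets of $K$ single-antenna users is the value of a dual uplink problem with uncertain noise. Their theorem places no limit on instantaneous power. This paper shows that the same uplink governs the downlink, up to an explicit error, when each antenna also has a hard peak limit equal to $b$ times its average limit. For independent Gaussian symbols and any channel $H$ on which the targets are feasible, we construct a memoryless nonlinear precoder that obeys both limits and leaves the receivers unchanged. The users' root-mean-square errors exceed their target values by amounts whose squares sum to at most $-\operatorname{rank}(H)\ln(1-e^{-b})$. Averaged over the users, this bound is independent of $N$, $K$ and the channel. It vanishes as $b\to\infty$, which recovers the known duality. The exponent $b$ is optimal. If every user must keep a fixed fraction $t<1$ of a fixed common target, the required peak-to-average ratio is $(t+o(1))\ln K$ in the worst case. The proofs rest on a sharp extension of Šidák's inequality.

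## 1. INTRODUCTION

Uplink-downlink duality turns the design of transmit beamformers into the easier design of receivers. It was first established under a sum-power constraint [1]-[3]. Yu and Lan [4], [5] extended it to per-antenna constraints, since each antenna is driven by a separate amplifier. In their dual uplink the noise covariance is diagonal and is chosen adversarially. Later work has covered general covariance constraints [6], multi-cell networks [7], fronthaul compression [8], fading channels with distributed channel knowledge [9], sensing [10], and a Lagrangian account of the capacity region [11]. In all of these results the antenna constraints involve only second moments.

An amplifier also saturates, and linear beamforming of Gaussian symbols exceeds any saturation level. Clipping gives no general remedy, because the channel may amplify the clipping error far more than it amplifies the useful signal. Peak-limited precoders have been designed by convex optimization and evaluated numerically [12]-[14]. The analytical guarantees known to us assume a large random channel [15] or a matrix that obeys an uncertainty principle [16].

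This paper gives a guarantee for every channel on which the targets are feasible, assuming Gaussian symbols. It is stated in terms of the dual uplink of [4], and it has three parts.

- A peak limit can be added at the *same* average power. The price is a perturbation of the data symbols with mean energy at most about $e^{-b}$ per user (Theorem 1).
- Under the peak limit alone, the received signals of the optimal linear beamformer can be reproduced *exactly* with probability at least $(1-e^{-b})^{\operatorname{rank}H}$. This bound is attained (Theorem 2).
- The exponent in Theorem 1 is optimal, and a guarantee for every individual user costs a peak-to-average ratio of order $\ln K$ in the worst case (Theorem 3).

The main difficulty is to remove the number of antennas from these bounds. Šidák's inequality [17] gives the probability $(1-e^{-b})^N$, which is weak for a large array. Barthe's inequality [18] gives the exponent $\operatorname{rank}H$, but only for one special signal covariance. The related estimates for zonotopes in [19], [20] also concern volume or a special position. The covariance here is dictated by the SINR targets, so we prove an inequality that holds for all covariances (Lemma 1).

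The reduction of Lemma 1 to quadratic functions uses the doubling argument for even log-concave functions of Nakamura and Tsuji [21]. Milman [22] used that principle to reprove Royen's Gaussian correlation inequality [23], and a forward-reverse form appears in [24]. What we add is the determinant inequality that settles the quadratic case, in the normalization of Lewis [25], and its application to the downlink.

## 2. BEAMFORMING DUALITY WITH PER-ANTENNA PEAK POWER CONSTRAINTS

Consider the downlink channel

$$y_k=\mathbf h_k^H\mathbf x+z_k,\qquad k=1,\dots,K, \tag{1}$$

where $\mathbf x\in\mathbb C^N$ and $z_k\sim\mathcal{CN}(0,\sigma^2)$ with $\sigma>0$. The matrix $H$ with rows $\mathbf h_k^H$ is known, and $r=\operatorname{rank}H\le\min(N,K)$. The data symbols $\mathbf u\sim\mathcal{CN}(0,I_K)$ are independent of the noise.

A *precoder* is a measurable map $\mathbf x=f(\mathbf u)$ with finite second moments. Its SINRs count all nonlinear distortion as interference:

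$$\mathrm{SINR}_k=\frac{|\mathbb E[y_k\bar u_k]|^2}{\mathbb E|y_k|^2-|\mathbb E[y_k\bar u_k]|^2},\qquad \frac1{1+\mathrm{SINR}_k}=\min_{\theta\in\mathbb C}\mathbb E|u_k-\theta y_k|^2. \tag{2}$$

For linear beamforming, $\mathbf x=W\mathbf u$, this is the usual SINR.

Fix targets $\gamma_k>0$ and budgets $P_n>0$, and let $\Phi=\operatorname{diag}(P_1,\dots,P_N)$. The targets are called *feasible* if some linear beamformer meets them. The dual uplink problem is

$$\begin{aligned}\alpha^\star=\sup_Q\ \min_{\lambda_k\ge0,\ \hat{\mathbf w}_k\ne0}\quad&\sum_k\lambda_k\sigma^2\\ \text{s.t.}\quad&\frac{\lambda_k|\hat{\mathbf w}_k^H\mathbf h_k|^2}{\sum_{j\ne k}\lambda_j|\hat{\mathbf w}_k^H\mathbf h_j|^2+\hat{\mathbf w}_k^HQ\hat{\mathbf w}_k}\ge\gamma_k,\quad\forall k,\end{aligned} \tag{3}$$

where $Q$ ranges over the positive definite diagonal matrices with $\operatorname{tr}(Q\Phi)\le1$. The theorem of Yu and Lan [4], [5] states that, for feasible targets, $\alpha^\star$ is the minimum of $\max_n[WW^H]_{nn}/P_n$ over all beamformers $W$ that meet the targets. From now on $W$ denotes a minimizer.

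We keep this average power and add a peak limit with ratio $b>0$:

$$\mathbb E|x_n|^2\le\alpha^\star P_n,\qquad\forall n, \tag{4}$$

$$|x_n|^2\le b\,\alpha^\star P_n,\qquad\forall n,\ \forall\mathbf u. \tag{5}$$

The shortfall of user $k$ is measured by its excess root-mean-square error,

$$\delta_k=\Big[(1+\mathrm{SINR}_k)^{-1/2}-(1+\gamma_k)^{-1/2}\Big]_+ .$$

Thus $\delta_k=0$ exactly when user $k$ meets its target. Let

$$\eta(b)=-\ln(1-e^{-b})\le\frac1{e^b-1}.$$

The following inequality is proved in the appendix.

**Lemma 1** *Let $c_n>0$ and $V_n\in\mathbb R^{\ell\times m}$, $n=1,\dots,N$, satisfy $V_nV_n^T=I_\ell$ and $\sum_nc_nV_n^TV_n=I_m$. Write $\mathcal Ls=\sum_nc_nV_n^Ts_n$ for $s=(s_1,\dots,s_N)$. Let $g=(g_1,\dots,g_N)$ be zero-mean and jointly Gaussian, with $\mathbb E[g_ng_n^T]\preceq I_\ell$ and arbitrary cross-correlations. Let $\phi_n(x)$ equal $a_n\|x\|^2$, with $a_n\ge0$, on a nonempty compact convex set $\mathcal K_n=-\mathcal K_n\subset\mathbb R^\ell$, and $+\infty$ elsewhere. Define*

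$$\Psi_\phi(y)=\inf\Big\{\sum_nc_n\phi_n(s_n):\ \mathcal Ls=y\Big\}.$$

*Then, with $\xi\sim\mathcal N(0,I_\ell)$,*

$$\mathbb E\,e^{-\Psi_\phi(\mathcal Lg)}\ \ge\ \prod_n\big(\mathbb E\,e^{-\phi_n(\xi)}\big)^{c_n}. \tag{6}$$

When $a_n=0$, $c_n=1$ and the $V_n$ are coordinate projections, (6) is the correlation inequality of [17], [23]. When $g_n=V_n\zeta$ for a standard Gaussian vector $\zeta$, it follows from [18].

The main result is the following.

**Theorem 1** *Suppose that the targets are feasible and that $\mathbf u\sim\mathcal{CN}(0,I_K)$. Let $\alpha^\star$ be the value of the uplink problem (3). For every $b>0$ there is a precoder that satisfies both (4) and (5) and achieves*

$$\sum_{k=1}^K\delta_k^2\le r\,\eta(b). \tag{7}$$

*The receivers may keep the gains that they use with $W$. More precisely, $H\mathbf x=HW\mathbf v$ for a perturbed symbol vector $\mathbf v=\mathbf v(\mathbf u)$ with*

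$$\mathbb E\|\mathbf u-\mathbf v\|^2\le r\,\eta(b),\qquad\mathbb E[\mathbf v\mathbf v^H]\preceq I. \tag{8}$$

*Conversely, every precoder that meets all the targets, linear or not, has $\max_n\mathbb E|x_n|^2/P_n\ge\alpha^\star$.*

*Proof:* Let $D=(\alpha^\star\Phi)^{1/2}$ and write $\mathbf x=D\mathbf s$. The constraints become $\mathbb E|s_n|^2\le1$ and $|s_n|^2\le b$. The Gaussian vector $\mathbf g=D^{-1}W\mathbf u$ has $\mathbb E|g_n|^2\le1$. An antenna whose column in $H$ is zero is switched off and ignored.

*Step 1: normalization of the channel.* Identify the column space of $HD$ with $\mathbb C^r$, and let $\mathbf a_n$ be the columns. Following Lewis [25], minimize

$$\sum_n\|M\mathbf a_n\|-\ln|\det M|$$

over invertible $r\times r$ matrices $M$. This function tends to infinity as $M$ becomes unbounded or singular, so a minimizer exists. Write $M\mathbf a_n=c_n\mathbf p_n$ with $c_n>0$ and $\|\mathbf p_n\|=1$. Stationarity under $M\mapsto(I+tX)M$, for all matrices $X$, gives

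$$\sum_nc_n\mathbf p_n\mathbf p_n^H=I_r,\qquad\text{hence}\qquad\sum_nc_n=r. \tag{9}$$

The equation $HD\mathbf s=HW\mathbf u$ is equivalent to $\sum_nc_n\mathbf p_ns_n=\sum_nc_n\mathbf p_ng_n$.

*Step 2: the cost of reproducing a symbol vector.* For prices $d_n\ge0$, define

$$U_d(\mathbf v)=\min\Big\{\sum_nd_n|s_n|^2:\ HD\mathbf s=HW\mathbf v,\ \ |s_n|^2\le b\ \ \forall n\Big\},$$

with value $+\infty$ if there is no such $\mathbf s$. This function is even, convex and lower semicontinuous, and $U_d(0)=0$.

Identify $\mathbb C$ with $\mathbb R^2$ and scale all variables by $\sqrt2$. By (9), Lemma 1 applies with $\ell=2$, $m=2r$, the maps $V_n:\mathbf y\mapsto\mathbf p_n^H\mathbf y$, and discs $\mathcal K_n$. With $\xi\sim\mathcal{CN}(0,1)$, it gives

$$\begin{aligned}\mathbb E\,e^{-U_d(\mathbf u)}&\ge\prod_n\Big(\mathbb E\big[e^{-d_n|\xi|^2/c_n}\mathbf 1\{|\xi|^2\le b\}\big]\Big)^{c_n}\\&\ge\exp\Big(-r\eta(b)-m_b\sum_nd_n\Big).\end{aligned} \tag{10}$$

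Here $m_b=\mathbb E\big[|\xi|^2\,\big|\,|\xi|^2\le b\big]<1$. The second line is Jensen's inequality, conditional on the event $|\xi|^2\le b$, which has probability $e^{-\eta(b)}$.

Now define

$$\psi_d(\mathbf u)=\min_{\mathbf v}\big\{\|\mathbf u-\mathbf v\|^2+U_d(\mathbf v)\big\}. \tag{11}$$

Let $\pi$ be the law $\mathcal{CN}(0,I_K)$. Talagrand's inequality [26] states that any law $\nu$ can be coupled with $\pi$ so that the mean squared distance is at most the relative entropy $\mathrm{KL}(\nu\|\pi)$. The constant is one because each real coordinate has variance $1/2$. Take $\nu$ with density proportional to $e^{-U_d}$ with respect to $\pi$. Then

$$\begin{aligned}\mathbb E\,\psi_d(\mathbf u)&\le\mathrm{KL}(\nu\|\pi)+\int U_d\,d\nu=-\ln\mathbb E\,e^{-U_d(\mathbf u)}\\&\le r\eta(b)+m_b\sum_nd_n .\end{aligned} \tag{12}$$

The minimizer $\mathbf v(\mathbf u)$ in (11) is a proximal map, so it is 1-Lipschitz. It is odd because $U_d$ is even, so it has mean zero. By the Gaussian Poincaré inequality, an $L$-Lipschitz real function of $\mathbf u$ has variance at most $L^2/2$. Applying this to the real and imaginary parts of $\mathbf a^H\mathbf v$ gives $\mathbb E|\mathbf a^H\mathbf v|^2\le\|\mathbf a\|^2$ for every $\mathbf a$. Thus $\mathbb E[\mathbf v\mathbf v^H]\preceq I$.

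*Step 3: choice of the prices.* Fix $\epsilon>0$ and maximize the concave function

$$G(d)=\mathbb E\,\psi_d(\mathbf u)-\sum_nd_n\qquad\text{over } d_n\ge\epsilon. \tag{13}$$

By (12), $G(d)\le r\eta(b)-(1-m_b)\sum_nd_n$, so a maximizer exists.

For positive prices, the pair $(\mathbf v,\mathbf s)$ that attains (11) is unique and depends continuously on $(d,\mathbf u)$. Hence $\partial\psi_d/\partial d_n=|s_n|^2\le b$, and dominated convergence gives

$$\partial G/\partial d_n=\mathbb E|s_n|^2-1.$$

At the maximizer, therefore, $\mathbb E|s_n|^2\le1$ for all $n$, with equality whenever $d_n>\epsilon$. It follows that

$$\mathbb E\|\mathbf u-\mathbf v\|^2=G(d)+\sum_nd_n\big(1-\mathbb E|s_n|^2\big)\le r\eta(b)+N\epsilon. \tag{14}$$

The pairs $(\mathbf v,\mathbf s)$ obtained as $\epsilon\to0$ are bounded in $L^2(\pi)$, so a subsequence converges weakly. Each of the conditions

$$HD\mathbf s=HW\mathbf v,\qquad|s_n|^2\le b,\qquad\mathbb E|s_n|^2\le1,\qquad\mathbb E[\mathbf v\mathbf v^H]\preceq I$$

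defines a closed convex subset of $L^2(\pi)$, and so holds for the limit. The norm is weakly lower semicontinuous, so (14) yields (8). Setting $(\mathbf v,\mathbf s)=0$ on the exceptional null set makes (5) hold for every $\mathbf u$.

*Step 4: the SINRs.* Let $\theta_k$ be the optimal gain in (2) for the beamformer $W$, and let $\mathbf e_k$ be the $k$th coordinate vector. The new received signal is $y_k=\mathbf h_k^HW\mathbf v+z_k$. Since $\mathbb E[\mathbf v\mathbf v^H]\preceq I$,

$$\mathbb E|v_k-\theta_ky_k|^2\le\|\mathbf e_k^T-\theta_k\mathbf h_k^HW\|^2+|\theta_k|^2\sigma^2\le\frac1{1+\gamma_k}.$$

The triangle inequality in $L^2$ and (2) give $\delta_k^2\le\mathbb E|u_k-v_k|^2$. Summing over $k$ proves (7).

*Converse.* Given any precoder, put $W'=\mathbb E[\mathbf x\mathbf u^H]$. Then $\mathbb E[\mathbf x\mathbf x^H]\succeq W'W'^H$. Replacing $\mathbf x$ by $W'\mathbf u$ preserves each $\mathbb E[y_k\bar u_k]$, and increases neither $\mathbb E|y_k|^2$ nor $\mathbb E|x_n|^2$. Thus $W'$ meets the targets with no more power on any antenna, and the claim follows from [4], [5]. $\square$

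As $b\to\infty$, the peak limit and the error in (7) both disappear, leaving the duality of [4]. For finite $b$, the mean of $\delta_k^2$ over the users is at most $\eta(b)$, whatever the size or conditioning of the channel. For example, take targets of 10 dB and a peak limit 10 dB above the average limit. On every channel where these targets are feasible, the mean-square error averaged over the users then corresponds to an SINR above 9.78 dB.

Two further consequences of (7) hold for any $\delta>0$ and $0<\rho<1$:

- If $b\ge\ln\big(1+1/(\rho\delta^2)\big)$, at most $\rho K$ users have $\delta_k>\delta$.
- If $b\ge\ln(1+r/\delta^2)$, no user has $\delta_k>\delta$.

Apart from the converse, the proof uses only the per-antenna powers and the receiver errors of $W$. The construction therefore applies to any linear transceiver with Gaussian symbols, including one with multi-antenna users.

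Most symbol vectors need no perturbation at all when $b$ is well above $\ln r$.

**Theorem 2** *Under the assumptions of Theorem 1, with probability at least $(1-e^{-b})^r$ there is a vector $\mathbf x$ with $H\mathbf x=HW\mathbf u$ and $|x_n|^2\le b\alpha^\star P_n$ for all $n$. For every $r$ and $b$, this bound is attained by some channel.*

*Proof:* The function $e^{-U_0(\mathbf u)}$ is the indicator of this event, so the bound is (10) with $d=0$. For equality, take $H=I_r$, $\sigma^2=P_n=1$ and $\gamma_k=\gamma$. Then $\alpha^\star=\gamma$ and $W=\sqrt\gamma\,I$ is optimal. The event is that $|u_k|^2\le b$ for all $k$. $\square$

It remains to ask whether the error in (7) could decay faster in $b$, and whether the dimension-free bound could hold for each user separately. Both answers are negative.

For $\gamma>0$ and $0<t<1$, let $b_K(\gamma,t)$ be the infimum of all $b$ with the following property. For every $K$-user channel on which the common target $\gamma$ is feasible, with any number of antennas and any budgets, some precoder satisfies (5) and has $\mathrm{SINR}_k\ge t\gamma$ for all $k$.

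**Theorem 3** *Let the symbols be $\mathcal{CN}(0,I_K)$.*

*(a) For each $\epsilon>0$ there is $C_\epsilon>0$ such that the following holds for all large $b$ and every $K$. On some channel with $r=K$ and feasible targets, every precoder satisfying (5) has $\sum_k\delta_k^2\ge C_\epsilon K e^{-(1+\epsilon)b}$.*

*(b) For fixed $\gamma>0$ and $0<t<1$, we have $b_K(\gamma,t)=(t+o(1))\ln K$ as $K\to\infty$.*

The proof is in the appendix.

## 3. PRECODING ALGORITHM VIA DUALITY

The proof of Theorem 1 gives a transmitter built from convex problems. The normalization (9) is needed only in the analysis.

1. Find $\alpha^\star$ and $W$ from the uplink problem (3), as in [5], or from the equivalent second-order cone program. Set $D=(\alpha^\star\Phi)^{1/2}$.
2. Choose $\epsilon>0$ and find prices $d_n\ge\epsilon$ that maximize the concave function (13). Its gradient has entries $\mathbb E|s_n|^2-1$, so the price of an antenna is raised when that antenna exceeds its average limit. This step is done once per channel.
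3. For each symbol vector $\mathbf u$, transmit $\mathbf x=D\mathbf s$, where $(\mathbf v,\mathbf s)$ solves

$$\begin{aligned}\min_{\mathbf v,\mathbf s}\quad&\|\mathbf u-\mathbf v\|^2+\sum_nd_n|s_n|^2\\ \text{s.t.}\quad&HD\mathbf s=HW\mathbf v,\qquad|s_n|^2\le b\quad\forall n.\end{aligned} \tag{15}$$

When these problems are solved exactly, the transmitter satisfies (4) and (5). By (14), it achieves (7) with the extra term $N\epsilon$, which can be made arbitrarily small.

If only the peak limit matters, Step 2 can be skipped by taking $d=0$. Then $\mathbf v$ is the projection of $\mathbf u$ onto the set of symbol vectors that the array can reproduce exactly. In that case (7) holds by (12), and $\mathbf v=\mathbf u$ with at least the probability given in Theorem 2.

Problem (15) resembles the peak-reduction programs of [12]. Its distinguishing feature is that the distortion is confined to the symbols, ahead of the optimal beamformer. The perturbed symbols have covariance at most $I$, so the residual interference and noise at each receiver cannot grow.

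## 4. CONCLUSION

For Gaussian symbols, the dual uplink with uncertain noise remains an accurate description of the downlink when hard per-antenna peak limits are added. At unchanged average power, the mean squared shortfall per user is at most $-\ln(1-e^{-b})$ on every channel with feasible targets. The exponent is optimal, and protecting every user requires a peak-to-average ratio of order $\ln K$ in the worst case. For finite $b$ the targets are met up to this error and not exactly, and the precoder is nonlinear. Finite constellations are not covered by the present proof.

## 5. APPENDIX

### A. Proof of Lemma 1

Put $Y=\mathcal Lg$ and $C=\mathbb E[YY^T]$. The map $\mathcal L$ is onto, because $s_n=V_ny$ gives $\mathcal Ls=y$. Define

$$J(\phi)=\ln\mathbb E\,e^{-\Psi_\phi(Y)}-\sum_nc_n\ln\mathbb E\,e^{-\phi_n(\xi)}.$$

This quantity is unchanged when constants are added to the $\phi_n$. We prove $J\ge0$ for quadratic functions, then for a compact class of convex functions, and finally pass to the limit.

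*Step 1: quadratic functions.* For positive definite matrices $A_n$, a Lagrange multiplier calculation gives

$$\min_{\mathcal Ls=y}\ \sum_nc_ns_n^TA_ns_n=y^T\Big(\sum_nc_nV_n^TA_n^{-1}V_n\Big)^{-1}y. \tag{16}$$

Let $\phi_n(x)=\frac12x^TA_nx$ and $B=\sum_nc_nV_n^TA_n^{-1}V_n$. Then $J(\phi)\ge0$ is equivalent to

$$\frac{\det(B+C)}{\det B}\le\prod_n\det(I+A_n)^{c_n}. \tag{17}$$

Define

$$S=\sum_nc_nV_n^T(I+A_n)^{-1}V_n,\qquad E_n=(I+A_n^{-1})^{-1}=I-(I+A_n)^{-1}.$$

With $E_n$ in place of $A_n$, the right side of (16) is $y^T(I+B)^{-1}y$. We bound this minimum at two feasible points. The choice $s_n=V_ny$ gives

$$(I+B)^{-1}\preceq\sum_nc_nV_n^TE_nV_n=I-S. \tag{18}$$

The choice $s_n=g_n$, for $y=Y$, gives after taking expectations

$$\operatorname{tr}\big[(I+B)^{-1}C\big]\le\sum_nc_n\operatorname{tr}E_n=\operatorname{tr}(I-S). \tag{19}$$

By (18), $S\preceq B(I+B)^{-1}$. Hence the positive definite matrix $\Theta=B^{-1/2}SB^{-1/2}$ satisfies $\Theta\preceq(I+B)^{-1}$. Together with (19), this yields

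$$\operatorname{tr}\big[\Theta(B+C)\big]\le\operatorname{tr}S+\operatorname{tr}(I-S)=m.$$

The arithmetic-geometric mean inequality gives $\det\Theta\,\det(B+C)\le1$. The left side of (17) is therefore at most $1/\det S$.

To bound $\det S$, let $o_i$ be an orthonormal eigenbasis of $S$. Let $f_{nj}$ be an orthonormal eigenbasis of $(I+A_n)^{-1}$, with eigenvalues $\tau_{nj}$. Then

$$o_i^TSo_i=\sum_{n,j}c_n(f_{nj}^TV_no_i)^2\,\tau_{nj}.$$

The weights $c_n(f_{nj}^TV_no_i)^2$ sum to one over $(n,j)$, and to $c_n$ over $i$. Concavity of the logarithm gives $\ln\det S\ge\sum_{n,j}c_n\ln\tau_{nj}$. This proves (17).

*Step 2: doubling.* This step follows the method of [21], [24]. For $L>1$, let $\mathcal F_L$ be the set of even functions $\phi:\mathbb R^\ell\to\mathbb R$ with $\phi(0)=0$ such that both

$$\phi(x)-\frac1{2L}\|x\|^2\qquad\text{and}\qquad\frac L2\|x\|^2-\phi(x)$$

are convex. Such functions lie between these two quadratics. By the Arzelà-Ascoli theorem, $\mathcal F_L$ is compact under locally uniform convergence.

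The quadratic bounds confine the minimization defining $\Psi_\phi(y)$ to a ball that does not depend on $\phi\in\mathcal F_L^N$. So $\Psi_\phi(y)$ is continuous in $\phi$, and by dominated convergence so is $J$. Let $J^*$ be its minimum on $\mathcal F_L^N$.

For $\phi_n\in\mathcal F_L$, define

$$\phi_n^x(w)=\phi_n\Big(\frac{x+w}{\sqrt2}\Big)+\phi_n\Big(\frac{x-w}{\sqrt2}\Big),\qquad\tilde\phi_n(x)=-\ln\mathbb E\,e^{-\phi_n^x(\xi)}.$$

Up to an additive constant, $\phi_n^x\in\mathcal F_L$ for every $x$. The same is true of $\tilde\phi_n$:

- It is even, because $\phi_n$ is even.
- The function $\phi_n^x(w)-\frac1{2L}\|x\|^2$ is jointly convex in $(x,w)$. Marginals of log-concave functions are log-concave [27], so $\tilde\phi_n(x)-\frac1{2L}\|x\|^2$ is convex.
- The function $\frac L2\|x\|^2-\phi_n^x(w)$ is convex in $x$ for each $w$. By Hölder's inequality, $\frac L2\|x\|^2-\tilde\phi_n(x)$ is convex.

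Let $Y'$ be an independent copy of $Y$. Then $Y_\pm=(Y\pm Y')/\sqrt2$ are also independent copies of $Y$. Condition on $Y_+=y$, and take any $s$ with $\mathcal Ls=y$. If $\mathcal Lw=Y_-$, then $\mathcal L$ maps $(s+w)/\sqrt2$ to $Y$ and $(s-w)/\sqrt2$ to $Y'$. Therefore

$$\Psi_\phi(Y)+\Psi_\phi(Y')\le\Psi_{\phi^s}(Y_-),\qquad\phi^s=(\phi_1^{s_1},\dots,\phi_N^{s_N}).$$

Since $J(\phi^s)\ge J^*$,

$$\mathbb E\big[e^{-\Psi_\phi(Y)-\Psi_\phi(Y')}\,\big|\,Y_+=y\big]\ge\exp\Big(J^*-\sum_nc_n\tilde\phi_n(s_n)\Big).$$

Take the supremum over $s$ and then the expectation over $Y_+$. Rotation invariance gives $\mathbb E\,e^{-\tilde\phi_n(\xi)}=(\mathbb E\,e^{-\phi_n(\xi)})^2$, so we obtain

$$2J(\phi)\ge J^*+J(\tilde\phi).$$

Thus, if $\phi$ is a minimizer, so is $\tilde\phi-\tilde\phi(0)$.

Let $\mu_{\phi_n}$ be the law with density proportional to $e^{-\phi_n(x)-\|x\|^2/2}$. Then $\mu_{\tilde\phi_n}$ is the law of $(X+X')/\sqrt2$, where $X$ and $X'$ are independent with law $\mu_{\phi_n}$. Iterate the operation $\phi\mapsto\tilde\phi-\tilde\phi(0)$, starting from a minimizer. By the central limit theorem, the associated laws converge weakly to zero-mean Gaussian laws.

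By compactness, a subsequence of the iterates converges in $\mathcal F_L^N$ to a minimizer $\phi^\infty$. Dominated convergence shows that the laws $\mu_{\phi_n^\infty}$ are these Gaussian limits. Hence each $\phi_n^\infty$ is a positive definite quadratic form, and Step 1 gives $J^*\ge0$.

*Step 3: passage to the limit.* For the functions in the lemma, set

$$\phi_n^{(j)}(x)=(a_n+1/j)\|x\|^2+j\operatorname{dist}(x,\mathcal K_n)^2.$$

Both $\operatorname{dist}(x,\mathcal K_n)^2$ and $\|x\|^2-\operatorname{dist}(x,\mathcal K_n)^2$ are convex. So $\phi_n^{(j)}\in\mathcal F_L$ for some $L$ depending on $j$, and (6) holds for $\phi^{(j)}$. Its right side converges to that for $\phi$ by dominated convergence.

If $\Psi_{\phi^{(j)}}(y)$ stays bounded along a subsequence, the corresponding minimizers are bounded and accumulate in $\prod_n\mathcal K_n$. Hence $\liminf_j\Psi_{\phi^{(j)}}(y)\ge\Psi_\phi(y)$ for every $y$. The reverse Fatou lemma now gives (6). $\square$

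### B. Proof of Theorem 3

*Part (a).* Take $H=I_K$, $\sigma^2=P_n=1$ and $\gamma_k=\gamma=e^{(1+\epsilon)b}$, so that $\alpha^\star=\gamma$. For a receiver gain $\theta$, put $\kappa=|\theta|^2\gamma$. By (5), $|\theta x_k|\le\sqrt{\kappa b}$. Therefore

$$\mathbb E|u_k-\theta y_k|^2\ge\Pr\{|u_k|\ge\sqrt{\kappa b}+1\}+\frac\kappa\gamma=e^{-(\sqrt{\kappa b}+1)^2}+\frac\kappa\gamma.$$

If $\kappa\ge1+\epsilon/2$, the second term is at least $(1+\epsilon/2)/\gamma$. Otherwise the first term is at least this large, once $b$ is large enough. Thus $\delta_k\ge(\sqrt{1+\epsilon/2}-1)\gamma^{-1/2}$ for every $k$.

*Part (b), upper bound.* Let $t'=t+1/\ln K$, which is less than one for large $K$. The beamformer $\sqrt{t'}\,W$ meets the common target $t'\gamma$. So the uplink value for that target is at most $t'\alpha^\star$.

Apply Theorem 1 to the target $t'\gamma$ with peak ratio $\ln(1+K/\delta^2)$, where

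$$\delta=(1+t\gamma)^{-1/2}-(1+t'\gamma)^{-1/2}$$

is of order $1/\ln K$. Every user obtains SINR at least $t\gamma$. The peak power on antenna $n$ is at most $t'\ln(1+K/\delta^2)\,\alpha^\star P_n$, which is $(t+o(1))\ln K\cdot\alpha^\star P_n$.

*Part (b), lower bound.* For a large integer $p$, put

$$m=\lceil(\ln p)^2\rceil,\qquad\tau=\frac{\ln p-4\ln\ln p}{m}.$$

Draw $p$ independent uniform unit vectors $\mathbf f_i\in\mathbb C^m$. For a fixed unit vector $\mathbf v$,

$$\Pr\{|\mathbf f_i^H\mathbf v|^2\ge\tau\}=(1-\tau)^{m-1}\ge e^{-m\tau-m\tau^2}\ge\frac{(\ln p)^4}{ep}.$$

The unit sphere has a $1/m$-net with at most $(3m)^{2m}$ points, and $(3m)^{2m}\exp(-(\ln p)^4/e)\to0$. By the union bound, there is a $p\times m$ matrix $F$ with unit-norm rows such that

$$\|F\mathbf v\|_\infty\ge(\sqrt\tau-1/m)\|\mathbf v\|\qquad\forall\,\mathbf v\in\mathbb C^m. \tag{20}$$

In particular, $F$ has full column rank. Let $F^+$ be its pseudo-inverse, and let $\mathbf o_1,\dots,\mathbf o_{p-m}$ be an orthonormal basis of the orthogonal complement of its range.

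Put $\beta=t\gamma/(1+t\gamma)$ and fix an integer $q>1/\beta$. Take $\sigma^2=P_n=1$. The transmitted signal consists of a block $\mathbf x'\in\mathbb C^p$ and scalars $x_{ji}$, for $j\le p-m$ and $i\le q$. There are two kinds of users:

$$y_k=[F^+\mathbf x']_k+z_k\quad(k\le m),\qquad y_{ji}=\Lambda\,\mathbf o_j^H\mathbf x'+x_{ji}+z_{ji},$$

where $\Lambda$ is a large gain. Given $K$, choose the largest $p$ with $m+q(p-m)\le K$, and fill any remaining places with isolated links of unit gain. Then $\ln p=\ln K+O(1)$.

The linear scheme $\mathbf x'=\sqrt\gamma\,F(u_1,\dots,u_m)^T$, $x_{ji}=\sqrt\gamma\,u_{ji}$, with power $\gamma$ on each isolated link, gives every user SINR $\gamma$. It uses power $\gamma$ on each antenna. Hence $\alpha^\star\le\gamma$ for every $\Lambda$.

Now suppose that a precoder with peak power $A$ gives every user SINR at least $t\gamma$. It suffices to show that $A\ge(t-o(1))\gamma\ln p$, so we may assume $A\le t\gamma\ln p$. Write $\|\cdot\|_{L^2}$ for the root-mean-square norm, and put

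$$\zeta_j=\Lambda\mathbf o_j^H\mathbf x',\qquad\omega=\sqrt{1+t\gamma\ln p}.$$

Then $\|y_{ji}-\zeta_j\|_{L^2}\le\omega$. The SINR constraint says that $|\mathbb E[y_{ji}\bar u_{ji}]|\ge\sqrt\beta\,\|y_{ji}\|_{L^2}$. Hence, for every $i$,

$$|\mathbb E[\zeta_j\bar u_{ji}]|\ge\sqrt\beta\,\|\zeta_j\|_{L^2}-2\omega.$$

By Bessel's inequality, the left side is at most $\|\zeta_j\|_{L^2}/\sqrt q$ for some $i$. Therefore

$$\|\zeta_j\|_{L^2}\le\frac{2\omega}{\sqrt\beta-1/\sqrt q}.$$

Write $\mathbf x'=F\mathbf v+\mathbf x^\perp$ with $\mathbf v=F^+\mathbf x'$. Then $\mathbb E\|\mathbf x^\perp\|^2=\Lambda^{-2}\sum_j\|\zeta_j\|_{L^2}^2$. This is at most one for a sufficiently large $\Lambda$ depending only on $p$, $q$, $t$ and $\gamma$.

The SINR constraints of the first $m$ users give $\mathbb E|v_k|^2\ge t\gamma$. By (20) and the triangle inequality,

$$\sqrt A\ge\big(\mathbb E\|F\mathbf v\|_\infty^2\big)^{1/2}-1\ge(\sqrt\tau-1/m)\sqrt{mt\gamma}-1=(1-o(1))\sqrt{t\gamma\ln p}.$$

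Thus $A/\alpha^\star\ge(t-o(1))\ln K$. $\square$
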